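\documentclass[10pt,journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\pk}{\mathrm{pk}}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\DeclareMathOperator{\round}{round}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\init}{in}

\title{An Exact Criterion for Time-Invariant Implementation of Dynamic Controllers Using Additively Homomorphic Encryption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which stabilizing linear controllers can be run forever, to any prescribed accuracy, by a time-invariant linear recursion on additively homomorphic ciphertexts. The sensor only rounds and encrypts, and the actuator only decrypts and rescales. Accuracy is the peak closed-loop error under bounded input and measurement disturbances. The key length and the number of ciphertexts are unrestricted, and overflow is allowed. Such implementations exist if and only if the poles of the controller outside the unit circle are exactly the roots there of a monic integer polynomial whose roots on the circle are also poles. Almost every open-loop unstable controller fails this test. The proof extends Salem's closure theorem from Pisot numbers to tuples. For single-input single-output plants, it is also shown that open-loop unstable controllers with integer state matrices have unbounded noise gain as sampling gets faster, while resetting controllers can keep this gain bounded.
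\end{abstract}

\section{Introduction}
Homomorphic encryption lets a cloud server evaluate a feedback law on measurements that it cannot read~\cite{kogiso,farokhi}. With Paillier's scheme~\cite{paillier}, the server can add encrypted integers and multiply them by known integers, but the scheme offers no rounding operation. This is an obstacle for dynamic controllers, whose fixed-point state gains fractional bits at every update until it no longer fits in the plaintext space.

Murguia, Farokhi, and Shames~\cite{murguia} concluded from this growth that an encrypted controller cannot simply be left running. They compared three remedies, all of which have since been developed; see~\cite{schlor} for a survey.
\begin{enumerate}
\item The plant can decrypt a signal and return a fresh encryption of it. Returning the control input is enough~\cite{kimshimhan}, but an additional link is needed.
\item The state matrix can be made an integer matrix~\cite{cheon}. The server then repeats one fixed recursion forever.
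\item The server can follow a clock. It may reset its state periodically~\cite{murguia} or use other time-varying updates~\cite{kim2021}.
\end{enumerate}
The second remedy has the simplest architecture, and much is known about it. A stable controller with an integer state matrix has a finite impulse response (FIR)~\cite{schlueter22}, and FIR filters approximate all stable controllers~\cite{schlueter21}. Pisot numbers have been used to design particular unstable ones~\cite{tavazoei}. Lee, Lee, and Kim~\cite{lee} proved that every single-input single-output plant has a stabilizing controller with an integer state matrix. They also convert a given controller to this form while preserving the map from the reference to the output. Their conversion need not preserve the response to disturbances and noise, which is a main reason for using feedback.

This leaves open the question behind~\cite{murguia}: when is a clock, or some other addition to the architecture, really needed to run a given feedback loop? Counting bits does not answer it. One may use a much larger state and a much longer key, and one may even exploit overflow deliberately.

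We answer the question for time-invariant linear recursions modulo an integer, placed between a uniform quantizer and a rescaling actuator. Theorem~\ref{thm:main} gives a necessary and sufficient condition for arbitrarily small peak error under bounded input and measurement disturbances. The condition is arithmetic and involves only the poles of the controller. If one pole lies outside the unit circle and the rest lie inside, the modulus of that pole must be a Pisot number. Thus a pole at $(1+\sqrt5)/2$ is harmless, whereas a pole at $3/2$ leaves an error that no key length and no amount of memory can remove. Theorem~\ref{thm:fast} shows that, for single-input single-output plants under fast sampling, the cost of an integer state matrix can be unbounded when the cost of resetting is not.

The main difficulty is that the order of the approximating controllers is unbounded. For one unstable pole, this is handled by Salem's theorem that the Pisot numbers form a closed set~\cite{salem}. With several poles, some may cancel in Salem's limiting argument. The extensions that we know of~\cite{kelly,cantor,garth} treat special configurations, need further hypotheses, or identify only part of the limit. Theorem~\ref{thm:closure} identifies the whole limit.

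Section~\ref{sec:prelim} collects the facts needed from cryptography and number theory. Section~\ref{sec:impl} states the results, Section~\ref{sec:case} works out examples, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Preliminary Material}\label{sec:prelim}
An additively homomorphic scheme with plaintext space $\Z_N$ allows anyone who holds encryptions of $m_1,\dots,m_r$ to compute an encryption of $\sum_i a_im_i \bmod N$ for known integers $a_i$. For Paillier's scheme, $N$ is the public key. We use no other property, so we work with plaintexts throughout. The representative of $m\in\Z_N$ in $[-N/2,N/2)$ is denoted by $\langle m\rangle_N$, and $\round(\cdot)$ denotes a nearest integer. Both act entrywise on vectors.

For a vector, $|\cdot|$ is the maximum norm, and for a signal, $\|\cdot\|_\infty$ is its supremum over time. The induced peak-to-peak gain of a linear system is $\|\cdot\|_\pk$. It bounds the $\Hinf$ norm up to a factor that depends only on the numbers of inputs and outputs.

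The \emph{outer roots} of a polynomial are its roots in $|z|>1$, listed with multiplicity. The Mahler measure $M(d)$ of a monic polynomial $d$ is the product of the moduli of its outer roots. By Jensen's formula,
\begin{equation}\label{eq:jensen}
\log M(d)=\mean\log|d|,
\end{equation}
where $\mean$ is the average over the unit circle. We write $d^*(z):=z^{\deg d}d(1/z)$. An irreducible polynomial other than $z$ is \emph{reciprocal} if its set of roots is invariant under $z\mapsto1/z$. The \emph{length} of a Laurent polynomial is the sum of the absolute values of its coefficients.

\begin{definition}[Pisot Number]
A real algebraic integer $\theta>1$ is a Pisot number if all its other conjugates lie in $|z|<1$.
\end{definition}

\begin{proposition}[\cite{siegel,smyth}]\label{prop:smyth}
Let $\theta_0=1.3247\dots$ be the real root of $z^3-z-1$. 1) Every Pisot number is at least $\theta_0$. 2) If a monic irreducible integer polynomial $\phi\neq z$ is not reciprocal, then $M(\phi)\geq\theta_0$.
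\end{proposition}

\section{Time-Invariant Controller Implementation}\label{sec:impl}
Consider the plant
\begin{equation}\label{eq:plant}
\cP:\left\{\begin{aligned}
x[k+1]&=Ax[k]+B(u[k]+w[k]),\\
y[k]&=Cx[k]+v[k],
\end{aligned}\right.
\end{equation}
with control input $u[k]\in\R^{n_u}$, measurement $y[k]\in\R^{n_y}$, and disturbances $w$ and $v$. The controller to be implemented is
\begin{equation}\label{eq:controller}
\cC:\left\{\begin{aligned}
x_c[k+1]&=A_cx_c[k]+B_cy[k],\\
u[k]&=C_cx_c[k]+D_cy[k],
\end{aligned}\right.
\end{equation}
with $x_c[k]\in\R^{n_c}$. All initial states are zero. A controller is \emph{stabilizing} if the state matrix of its closed loop with $\cP$ is Schur stable. We assume throughout that $\cC$ is stabilizing and that~\eqref{eq:controller} is minimal. Its poles are the roots of $\chi_c(z):=\det(zI-A_c)$. The closed-loop map from $(w,v)$ to $(u,y)$ is denoted by $\cT(\cC)$.

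A \emph{time-invariant implementation} replaces~\eqref{eq:controller} by
\begin{subequations}\label{eq:impl}
\begin{align}
\tilde y[k]&=\round(y[k]/\delta),\\
s[k+1]&=\tilde As[k]+\tilde B\tilde y[k]\bmod N,\quad s[0]=0,\\
u[k]&=\sigma\langle\tilde Cs[k]+\tilde D\tilde y[k]\rangle_N.
\end{align}
\end{subequations}
The sensor encrypts $\tilde y[k]$, the server keeps $s[k]\in\Z_N^r$ as $r$ ciphertexts, and the actuator decrypts and rescales. The designer chooses $r$, $N$, the scales $\delta,\sigma>0$, and the four integer matrices. These matrices need not be related to those of $\cC$. Both the state and the output may overflow, so~\eqref{eq:impl} is in general far from linear over the reals.

\begin{definition}[Implementability]\label{def:impl}
The implementation~\eqref{eq:impl} is \emph{$\varepsilon$-accurate} if $\delta\leq\varepsilon$ and its closed loop with~\eqref{eq:plant} satisfies
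\[
\|(u,y)-\cT(\cC)(w,v)\|_\infty\leq\varepsilon
\]
whenever $\|(w,v)\|_\infty\leq1$. The controller $\cC$ is \emph{implementable} if it has an $\varepsilon$-accurate time-invariant implementation for every $\varepsilon>0$.
\end{definition}

By an \emph{integer controller} we mean a real linear controller of the form~\eqref{eq:controller}, of any order and not necessarily minimal, whose state matrix has integer entries. The following theorem is the main result.

\begin{theorem}\label{thm:main}
For a minimal stabilizing controller $\cC$, the following statements are equivalent:
\begin{enumerate}
\item[(i)] $\cC$ is implementable.
\item[(ii)] There are stabilizing integer controllers $\cC_j$ such that $\|\cT(\cC_j)-\cT(\cC)\|_{\Hinf}\to0$.
\item[(iii)] There is a monic integer polynomial $d$ that has the same outer roots as $\chi_c$, with the same multiplicities, and each of whose roots on the unit circle is a root of $\chi_c$.
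\end{enumerate}
If they hold, then, for each $\varepsilon>0$, every sufficiently large $N$ admits an $\varepsilon$-accurate implementation.
\end{theorem}
\begin{IEEEproof}
Lemmas~\ref{lem:lift}, \ref{lem:nec}, and~\ref{lem:suff} below give (i)$\Rightarrow$(ii), (ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(i) together with the last claim.
\end{IEEEproof}

\begin{corollary}\label{cor}
Let $\cC$ be minimal and stabilizing.
\begin{enumerate}
\item If $\cC$ has no pole in $|z|>1$, it is implementable.
\item If $\chi_c$ has a single outer root $\theta$ and no root on the unit circle, then $\cC$ is implementable if and only if $|\theta|$ is a Pisot number.
\item If some pole in $|z|>1$ is not an algebraic integer, then $\cC$ is not implementable. For each $n_c$, this covers Lebesgue-almost every $A_c$ with spectral radius above one.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For 1), take $d=1$. For 2), the minimal polynomial of $\theta$ divides any $d$ satisfying (iii), and it satisfies (iii) itself if $|\theta|$ is a Pisot number. For 3), the roots of $d$ are algebraic integers, and the matrices with an algebraic eigenvalue form a countable union of null sets.
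\end{IEEEproof}

\begin{remark}
The obstruction concerns the architecture~\eqref{eq:impl}. It does not apply with re-encryption~\cite{kimshimhan} or with time-varying matrices~\cite{kim2021}. It is also consistent with the conversion in~\cite{lee}, which preserves a reference response rather than $\cT(\cC)$. When (iii) fails, no conversion to an integer controller, of any order, can preserve $\cT(\cC)$ to arbitrary accuracy.
\end{remark}

\subsection{Removing Overflow}
We first show that overflow brings no advantage at high accuracy. An accurate implementation visits finitely many states. We keep the additive relations among these states and discard all other relations of $\Z_N^r$. This yields a lattice on which the recursion acts by an integer matrix. The device is a variant of the universal ambient group of additive combinatorics~\cite[Ch.~5]{taovu}.

\begin{lemma}\label{lem:lift}
There are $c,\varepsilon_0>0$, depending only on $\cP$ and $\cC$, with the following property. If an $\varepsilon$-accurate implementation exists for some $\varepsilon\leq\varepsilon_0$, then there is a stabilizing integer controller $\cC'$ with $\|\cT(\cC')-\cT(\cC)\|_\pk\leq c\varepsilon$.
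\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:lift}.\end{IEEEproof}

\subsection{Limits of Integer Controllers}
The next lemma is a Dirichlet approximation theorem for infinitely many linear forms. What matters is that $L$ does not depend on the sequence. The proof uses the entropy form of the pigeonhole principle from discrepancy theory~\cite{spencer}.

\begin{lemma}\label{lem:dirichlet}
For every integer $K\geq2$, there is $L$ with the following property. For every real sequence $(a_n)_{n\in\Z}$ with $\sum_na_n^2\leq1$, there is a nonzero integer sequence $(q_m)$ with $\sum_m|q_m|\leq L$ such that $\sum_mq_ma_{n-m}$ is within $1/K$ of an integer for all $n$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:dirichlet}.\end{IEEEproof}

We apply Lemma~\ref{lem:dirichlet} to the all-pass function $d^*/d$ used by Salem~\cite{salem}. It shows that the polynomials in the next theorem have multiples with boundedly many terms, although their degrees may be unbounded. We then treat widely separated powers of $z$ as independent variables, as is customary for lacunary polynomials~\cite{schinzel,boyd}. A B\'ezout identity in these variables recovers the poles that cancel in the limit.

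\begin{theorem}\label{thm:closure}
Let $d_j$ be monic integer polynomials such that $d_j$ and $d_j^*$ are coprime. Suppose that $d_j$ has roots $\theta_{1,j},\dots,\theta_{p,j}$, none listed more often than its multiplicity, such that, as $j\to\infty$,
\[
\theta_{i,j}\to\theta_i,\quad |\theta_i|>1,\quad M(d_j)\to|\theta_1\cdots\theta_p|.
\]
Then $\theta_1,\dots,\theta_p$ are exactly the outer roots of a monic integer polynomial with no root on the unit circle.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:closure}.\end{IEEEproof}

The hypothesis on $M(d_j)$ is automatic if $d_j$ has no other outer roots. We need the greater generality because an approximation of an integrator may have arbitrarily many unstable poles near $z=1$.

\begin{lemma}\label{lem:nec}
In Theorem~\ref{thm:main}, (ii) implies (iii).
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:nec}.\end{IEEEproof}

\subsection{Synthesis of Implementations}
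For sufficiency, we replace the stable part of the controller by an FIR filter and realize the rest by an integer companion matrix. This splitting is due to Kim, Shim, Sandberg, and Johansson~\cite{kim2021}. Additional perturbations take care of repeated poles and poles on the unit circle.

\begin{lemma}\label{lem:suff}
If (iii) in Theorem~\ref{thm:main} holds and $\varepsilon>0$, there is an $\varepsilon$-accurate implementation for every sufficiently large $N$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:suff}.\end{IEEEproof}

\subsection{Comparison with Resetting Controllers}
When (iii) fails, one might abandon $\cC$ and design an integer controller directly. The next theorem shows that this can be arbitrarily worse than resetting. As in~\cite{murguia}, a \emph{resetting controller} has the form~\eqref{eq:controller} with fixed-point coefficients, and its state is set to zero every $T$ steps. The \emph{noise gain} of a loop is its $\ell_2$-induced gain from $v$ to $u$.

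\begin{theorem}\label{thm:fast}
Let $\cP_h$ be the zero-order-hold discretization, with period $h$, of a minimal single-input single-output continuous-time plant of relative degree $\nu\geq1$. There are $c_1,c_2,h_0>0$ such that, for all $h<h_0$:
\begin{enumerate}
\item Every stabilizing integer controller with an eigenvalue in $|z|>1$ has noise gain at least $c_1h^{-\nu}$. If no stable controller stabilizes $\cP_h$, this bound holds for all stabilizing integer controllers.
\item Some resetting controller with $T=O(1/h)$ stabilizes $\cP_h$ with noise gain at most $c_2$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:fast}.\end{IEEEproof}

Unlike Theorem~\ref{thm:main}, this result concerns linear controllers only and makes no claim about deliberate overflow.

\section{Case Study of Two Unstable Plants}\label{sec:case}
Consider first a scalar plant with one step of input delay, together with its deadbeat controller. Their transfer functions are
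\[
P(z)=\frac{1}{z(z-a)},\qquad G(z)=-\frac{a^2z}{z+a},
\]
with $|a|>1$. The closed-loop characteristic polynomial is $z^3$. By Corollary~\ref{cor}, the controller is implementable exactly when $|a|$ is a Pisot number. For $a=(1+\sqrt5)/2$, one can take $d=z^2+z-1$. For $a=3/2$, all coefficients are short fixed-point numbers, yet the controller is not implementable.

The criterion couples otherwise independent loops. Neither the controller for $a=\sqrt2$ nor the one for $a=-\sqrt2$ is implementable. Regarded as one controller with two inputs and two outputs, the pair is implementable, with $d=z^2-2$.

For this plant, the error of integer controllers can be bounded explicitly. The nominal sensitivity is $S=1-a^2/z^2$. Let a stabilizing integer controller have characteristic polynomial $d$, closed-loop polynomial $\chi$, and sensitivity $S'$. Then $S'/S=z^3d/((z+a)\chi)$. If $|S'/S-1|<1$ on the unit circle, then $d$ has no root there and, by the argument principle, exactly one outer root $\theta$. So $|\theta|$ is a Pisot number, and~\eqref{eq:jensen} gives $\mean\log|S'/S|=\log|\theta/a|$. By Proposition~\ref{prop:smyth}, in all cases
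\[
\max_{|z|=1}|S'/S-1|\geq\min\{1,\theta_0/|a|-1\}.
\]
For $a=1.1$, every stabilizing integer controller, of any order, therefore changes the sensitivity by more than $20\%$ at some frequency.

Next consider the continuous-time plant $(s-1)/((s+1)(s-2))$. Its discretization has poles $e^{-h}$ and $e^{2h}$ and a real zero at $1+h+O(h^2)$. For small $h$, exactly one real pole lies between this zero and the zero at infinity, so no stable controller stabilizes it~\cite{youla}. By Theorem~\ref{thm:fast}, all stabilizing integer controllers have noise gain at least $c_1/h$, while resetting controllers achieve a gain bounded independently of $h$.

\section{Conclusions and Future Work}\label{sec:concl}
We characterized the linear controllers that the time-invariant encrypted recursion~\eqref{eq:impl} reproduces with arbitrarily small peak error. They include all controllers without poles outside the unit circle, and almost no others. For the remaining controllers, neither longer keys nor more ciphertexts can replace a change of architecture. Our proof gives no explicit value of the least error in general, and it does not cover mean-square accuracy. Both are left for future work.

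\appendices

\section{Proof of Lemma~\ref{lem:lift}}\label{app:lift}
If $n_c=0$, take $\cC'=\cC$. Assume $n_c\geq1$. All constants below, including those in $O(\cdot)$, depend only on $\cP$ and $\cC$, and $\varepsilon$ is taken small. Put
\[
g(s,m):=\sigma\langle\tilde Cs+\tilde Dm\rangle_N.
\]
Some disturbance makes the nominal control input nonzero, while $|g|\leq\sigma N/2$. Accuracy thus forces $\sigma N\geq c_0$ for a constant $c_0>0$. Since $g$ is additive modulo $\sigma N$,
\begin{equation}\label{eq:add}
g(s+s',m+m')=g(s,m)+g(s',m')
\end{equation}
whenever all three terms have norm below $c_0/3$.

\emph{Step 1: An open-loop experiment.} Drive~\eqref{eq:impl} with integer vectors $\tilde y[0],\dots,\tilde y[k]$ of norm at most $1/\delta$, and suppose that $|u[i]|\leq1$ for $i<k$. The same run occurs in closed loop under the disturbances $v[i]=\delta\tilde y[i]$ for $i\leq k$ and $w[i]=-u[i]$ for $i<k$, extended by zero, because the plant then stays at rest up to time $k$. Let $X$ be the state of $\cC$ in the nominal loop under these disturbances. Accuracy gives $X[0]=0$ and, for $i\leq k$,
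\begin{equation}\label{eq:shadow}
\begin{aligned}
X[i+1]&=A_cX[i]+B_c\delta\tilde y[i]+O(\varepsilon),\\
u[i]&=C_cX[i]+D_c\delta\tilde y[i]+O(\varepsilon).
\end{aligned}
\end{equation}
By causality, extending the input sequence does not change earlier values of $X$.

Fix a left inverse of the observability matrix of $\cC$. Let $\hat x(s)$ be this left inverse applied to the stacked vectors $g(\tilde A^is,0)$, $0\leq i<n_c$. Suppose that $\delta|\tilde y|$ and $|u|$ are at most one before time $k$, and that $|X[k]|$ is below a small constant $c_*$. Continue from time $k$ with $n_c$ zero inputs. Applying~\eqref{eq:shadow} step by step shows that the outputs stay below one and that
\begin{equation}\label{eq:obs}
\begin{aligned}
g(\tilde A^is[k],0)&=C_cA_c^iX[k]+O(\varepsilon),\quad 0\leq i<n_c,\\
\hat x(s[k])&=X[k]+O(\varepsilon).
\end{aligned}
\end{equation}

\emph{Step 2: An invariant set of states.} Choose $L_c$ such that $A_c+B_cL_c$ is Schur stable. For a small constant $\rho\geq\varepsilon$, let
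\[
\mathbb Y(s):=\{m\in\Z^{n_y}:|\delta m-L_c\hat x(s)|\leq\rho\}.
\]
Call an input sequence \emph{guided} if $\tilde y[i]\in\mathbb Y(s[i])$ at every step. Let $\mathbb S\subseteq\Z_N^r$ be the set of states reached by finite guided sequences, including $0$.

Consider a guided sequence. As long as $|X|\leq c_*$, the scaled inputs and the outputs stay below one, provided that $c_*$ and $\rho$ are small. Then~\eqref{eq:shadow} and~\eqref{eq:obs} give
\[
X[i+1]=(A_c+B_cL_c)X[i]+O(\rho).
\]
Thus $X=O(\rho)$, which is below $c_*$ for small $\rho$. By induction, this bound holds at all times.

Consequently, for $s\in\mathbb S$ and $m\in\mathbb Y(s)$, the vectors $\delta m$, $g(s,m)$, and $g(\tilde A^is,0)$ with $i<n_c$ are $O(\rho)$. By~\eqref{eq:shadow} at time zero, so is $g(0,m')$ whenever $|m'|\leq\max\{1,|m|\}$. Fix $\rho$ so small that all these values of $g$ have norm below $c_0/3$. Then~\eqref{eq:add} has two consequences:
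\begin{enumerate}
\item[(a)] If $s,s',s+s'\in\mathbb S$, then $\hat x(s+s')=\hat x(s)+\hat x(s')$ and $g(s+s',0)=g(s,0)+g(s',0)$.
\item[(b)] If $s\in\mathbb S$ and $m\in\mathbb Y(s)$, then $g(s,m)=g(s,0)+\hat Dm$. Here the columns of $\hat D$ are $g(0,e_i)$, with $e_i$ the standard basis vectors.
\end{enumerate}
For (b), move from $0$ to $m$ by unit steps to obtain $g(0,m)=\hat Dm$.

\emph{Step 3: An integer realization.} Let $\mathbb G$ be the abelian group generated by symbols $[s]$, $s\in\mathbb S$, subject to the relations $[s]+[s']=[s+s']$ whenever $s,s',s+s'\in\mathbb S$. It is finitely generated because $\mathbb S$ is finite, and $[0]=0$. Since $\hat x(0)=0$ and $\delta\leq\rho$, we have $\tilde Be_i\in\mathbb S$. Define $\hat Bm:=\sum_im_i[\tilde Be_i]$ and
\begin{equation}\label{eq:Ahat}
\hat A[s]:=[\tilde As+\tilde Bm]-\hat Bm,\qquad m\in\mathbb Y(s).
\end{equation}
The right side is unchanged by a unit step of $m$ within $\mathbb Y(s)$. As $\mathbb Y(s)$ is a nonempty box of lattice points, it does not depend on $m$.

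Let $s,s',s+s'\in\mathbb S$, and take $m=\round(L_c\hat x(s)/\delta)$ and $m'=\round(L_c\hat x(s')/\delta)$. By (a) and $\delta\leq\rho$, we have $m+m'\in\mathbb Y(s+s')$. The three successor states lie in $\mathbb S$, and the first two add up to the third. Hence $\hat A[s]+\hat A[s']=\hat A[s+s']$, so $\hat A$ extends to an endomorphism of $\mathbb G$. By (a), $\hat C[s]:=g(s,0)$ extends to a homomorphism from $\mathbb G$ to $\sigma\Z^{n_u}$.

These maps descend to the quotient of $\mathbb G$ by its torsion subgroup, which is a lattice. In a basis of this lattice, $\hat A$, $\hat B$, and $\hat C/\sigma$ are integer matrices. By~\eqref{eq:Ahat} and (b), the linear controller $(\hat A,\hat B/\delta,\hat C,\hat D/\delta)$, driven by $\delta\tilde y$, has the same outputs as~\eqref{eq:impl} on every guided sequence. Its reachable and unobservable subspaces are rational. Restricting to the first and factoring out the second therefore gives a minimal realization $\cC'$ whose state matrix preserves a lattice. In a basis of that lattice, $\cC'$ is an integer controller.

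\emph{Step 4: The closed loop.} Let $\|(w,v)\|_\infty\leq\rho_1$ for a small constant $\rho_1\geq\varepsilon$. In the loop formed by~\eqref{eq:plant} and~\eqref{eq:impl}, accuracy gives $\delta\tilde y=O(\rho_1)$ and $u=O(\rho_1)$. Apply Step~1 to this input sequence. By observability and~\eqref{eq:shadow}, $X=O(\rho_1)$, and hence $\hat x(s[k])=O(\rho_1)$ by~\eqref{eq:obs}. If $\rho_1$ is small relative to $\rho$, the sequence is guided.

The loop therefore coincides with the linear loop of $\cP$ and $\cC'$ under the additional measurement noise $e:=\delta\tilde y-y$, where $\|e\|_\infty\leq\delta/2$. That is, $(u,y+e)=\cT(\cC')(w,v+e)$. With $\Delta:=\cT(\cC')-\cT(\cC)$, accuracy gives
\[
\|\Delta(w,v+e)\|_\infty=O(\varepsilon).
\]
Let $\gamma_k<\infty$ be the peak-to-peak gain of $\Delta$ on the horizon $\{0,\dots,k\}$. Choosing $(w,v)$ of norm $\rho_1$ that attains it yields $\gamma_k(\rho_1-\delta/2)=O(\varepsilon)$, uniformly in $k$. Thus $\|\Delta\|_\pk=O(\varepsilon)$.

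In particular, all four blocks of $\cT(\cC')$ are stable. The plant is stabilizable and detectable, since $\cC$ stabilizes it, and $\cC'$ is minimal. Hence $\cC'$ is stabilizing~\cite[Ch.~5]{zhou}.

\section{Proof of Lemma~\ref{lem:dirichlet}}\label{app:dirichlet}
Let $\mathbb F\subset\Z$ be finite and nonempty. Let $X_m$, $m\in\mathbb F$, be independent and uniform on $\{-K^3,\dots,K^3\}$. Put
\begin{gather*}
Y_n:=\sum_{m\in\mathbb F}X_ma_{n-m},\qquad s_n:=\sum_{m\in\mathbb F}a_{n-m}^2,\\
Z_n:=\round(KY_n)\bmod K.
\end{gather*}
Only finitely many $Z_n$ can be nonzero. If two different values of $X$ give the same $Z=(Z_n)$, their difference $q$ has the required approximation property, and $\sum_m|q_m|\leq2K^3|\mathbb F|$. It thus suffices to find $\mathbb F$, of size bounded in terms of $K$, for which the Shannon entropy satisfies $\Ent(Z)<\Ent(X)$.

Always $\Ent(Z_n)\leq\log K$. By Hoeffding's inequality,
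\[
\pi_n:=\Pr\{Z_n\neq0\}\leq2\exp\big(-1/(8K^8s_n)\big).
\]
The entropy of $Z_n$ is at most the binary entropy of $\pi_n$ plus $\pi_n\log K$, and so at most $(2+\log K)\sqrt{\pi_n}$. Therefore
\begin{equation}\label{eq:ent}
\Ent(Z_n)\leq c_Ks_n^2
\end{equation}
with $c_K$ depending only on $K$. Set $\gamma:=\log K/(2c_K)$.

For each $t>0$ there is $\Phi(t)$ such that every set $\mathbb E$ of at most $t^{-2}$ integers admits a nonempty $\mathbb F$ with
\begin{equation}\label{eq:folner}
|\mathbb F|\leq\Phi(t),\qquad|\mathbb F+\mathbb E|\leq2|\mathbb F|.
\end{equation}
Indeed, the $l$-fold sumset of $\mathbb E\cup\{0\}$ has at most $(l+1)^{t^{-2}}$ elements. Its size can therefore more than double only for a bounded number of initial steps. Take for $\mathbb F$ the first sumset at which this fails.

Define $t_0:=1$ and $t_{i+1}:=\min\{t_i,\sqrt{\gamma/\Phi(t_i)}\}$. The ranges $(t_{i+1},t_i]$ are disjoint. So, for some $i\leq1/\gamma$, the terms with $t_{i+1}<|a_n|\leq t_i$ have sum of squares at most $\gamma$. Choose $\mathbb F$ by~\eqref{eq:folner} for $t=t_i$ and $\mathbb E=\{n:|a_n|>t_i\}$. For $n\notin\mathbb F+\mathbb E$, we have $s_n\leq\gamma+|\mathbb F|t_{i+1}^2\leq2\gamma$. Also $\sum_ns_n\leq|\mathbb F|$. Subadditivity of entropy and~\eqref{eq:ent} give
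\begin{align*}
\Ent(Z)&\leq2|\mathbb F|\log K+2\gamma c_K|\mathbb F|\\
&=|\mathbb F|\log K^3<\Ent(X).
\end{align*}
The lemma follows with $L=2K^3\max_{i\leq1/\gamma}\Phi(t_i)$.

\section{Proof of Theorem~\ref{thm:closure}}\label{app:closure}
We pass to subsequences freely and take $j$ large. The norm $\|\cdot\|_2$ is the root mean square on the unit circle. By coprimality, $d_j$ has no root on the circle, and $f_j:=d_j^*/d_j$ has modulus one there. Let
\[
\mathbb M_j:=\{a+bf_j:a,b\in\Z[z^{\pm1}]\}.
\]
Since $d_j$ is monic, the expansion at infinity of each element of $\mathbb M_j$ has integer coefficients. Define
\[
\beta_j(z):=\prod_\theta\frac{z-\theta}{z-1/\bar\theta},\qquad
\beta(z):=\prod_{i=1}^p\frac{z-\theta_i}{z-1/\bar\theta_i},
\]
where $\theta$ runs over all outer roots of $d_j$. Then $\beta_j(\infty)=1$, $|\beta_j|=M(d_j)$ on the circle, and $g\beta_j$ is holomorphic on $1\leq|z|<\infty$ for every $g\in\mathbb M_j$.

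The product of the factors belonging to $\theta_{1,j},\dots,\theta_{p,j}$ tends to $\beta$ uniformly on the circle. The product $\beta_j'$ of the other factors has mean one and constant modulus $\mu_j$ on the circle, where $\mu_j\to1$ by hypothesis. So $\|\beta_j'-1\|_2^2=\mu_j^2-1\to0$. It follows that $\|\beta_j-\beta\|_2\to0$. By Cauchy's formula, $\beta_j\to\beta$ locally uniformly on $|z|>1$.

\emph{Step 1: A relation of bounded length.} Let $g\in\mathbb M_j$ be nonzero, with leading term $cz^n$ at infinity. Then $c$ is a nonzero integer and equals $\mean(z^{-n}g\beta_j)$. Writing hats for Fourier coefficients on the circle, we obtain
\begin{equation}\label{eq:gap}
1\leq\sup_l|\hat g_l|\sum_l|\hat\beta_l|+\|g\|_2\|\beta_j-\beta\|_2.
\end{equation}
Fix an integer $K\geq2\sum_l|\hat\beta_l|$. The Fourier coefficients of $f_j$ are real, and their squares sum to one. Lemma~\ref{lem:dirichlet} gives a nonzero $q_j\in\Z[z^{\pm1}]$ of length at most $L$ such that all Fourier coefficients of $q_jf_j$ are within $1/K$ of integers. Round them to obtain $r_j\in\Z[z^{\pm1}]$.

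The function $g=q_jf_j-r_j$ satisfies $\sup_l|\hat g_l|\leq1/K$ and $\|g\|_2\leq\|q_jf_j\|_2\leq L$. For large $j$, it violates~\eqref{eq:gap} and so must vanish:
\begin{equation}\label{eq:relation}
q_jf_j=r_j.
\end{equation}
Since $r_j$ has integer coefficients and $\|r_j\|_2\leq L$, its length is at most $L^2$.

\emph{Step 2: Separating the exponents.} Along a subsequence, the lists of nonzero coefficients of $q_j$ and $r_j$ are fixed, and only their exponents depend on $j$. By a diagonal argument, we may assume that each integer combination of these exponent sequences is eventually constant, tends to $+\infty$, or tends to $-\infty$.

Identify sequences that eventually agree. Let $\Gamma$ be the group generated by the exponent sequences and the constant sequence $1$. The quotient $\Gamma/\Z$ is finitely generated and torsion free. Hence $\Gamma$ has a basis $1,\omega_1,\dots,\omega_m$, possibly with $m=0$, such that $\gamma\cdot\omega(j)\to\pm\infty$ for every nonzero $\gamma\in\Z^m$.

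Introduce variables $t=(t_1,\dots,t_m)$. For a nonzero
\[
b(z,t)=\sum_{\gamma\in\Z^m}b_\gamma(z)t^\gamma\in\Z[z^{\pm1},t^{\pm1}],
\]
put $b^{(j)}(z):=b(z,z^{\omega_1(j)},\dots,z^{\omega_m(j)})$. Among the indices with $b_\gamma\neq0$, there is a unique $\gamma$ for which $\gamma\cdot\omega(j)$ is eventually largest. Put $\init(b):=b_\gamma$ for this index. Then
\begin{equation}\label{eq:init}
z^{-\gamma\cdot\omega(j)}b^{(j)}(z)\to\init(b)(z)
\end{equation}
locally uniformly on $1<|z|<\infty$. For large $j$, the two sides also have the same leading term at infinity. In particular, $b^{(j)}\neq0$.

By construction, $q_j=q^{(j)}$ and $r_j=r^{(j)}$ for fixed $q,r\in\Z[z^{\pm1},t^{\pm1}]$. This ring has unique factorization. Divide $q$ and $r$ by their greatest common divisor. Its specializations are eventually nonzero, so $q^{(j)}f_j=r^{(j)}$ still holds. Multiply $q$ and $r$ by a common power of $z$ so that $Q:=\init(q)$ is a polynomial.

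We have $q^{(j)}d_j^*=r^{(j)}d_j$. By coprimality, $q^{(j)}$ vanishes at $\theta_{1,j},\dots,\theta_{p,j}$, counted with multiplicity. By~\eqref{eq:init} and Hurwitz's theorem,
\begin{equation}\label{eq:divides}
\textstyle\prod_{i=1}^p(z-\theta_i)\ \text{ divides }\ Q.
\end{equation}

\emph{Step 3: Excluding other roots.} By Gauss's lemma, $q$ and $r$ are coprime in the principal ideal domain $\mathbb Q(t)[z^{\pm1}]$. Clearing denominators in a B\'ezout identity gives
\[
aq+br=e,
\]
where $a,b\in\Z[z^{\pm1},t^{\pm1}]$ and $e\in\Z[t^{\pm1}]$ is nonzero. As $e$ does not involve $z$, $c:=\init(e)$ is a nonzero integer. By~\eqref{eq:init}, there are integers $n_j$ such that
\[
g_j:=z^{n_j}\big(a^{(j)}+b^{(j)}f_j\big)=z^{n_j}\frac{e^{(j)}}{q^{(j)}}\to\frac cQ
\]
locally uniformly on $1<|z|<\infty$ away from the roots of $Q$. For large $j$, $g_j$ has the same order at infinity as $c/Q$, so it is holomorphic there.

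On the circle, $|g_j|$ is at most the sum of the lengths of $a$ and $b$. Since $g_j\in\mathbb M_j$ and $M(d_j)$ is bounded, the maximum principle bounds $g_j\beta_j$ on $|z|\geq1$ uniformly in $j$. In the limit, $c\beta/Q$ is bounded on $|z|>1$. Hence $Q$ has no root on the circle, and its outer roots are among the zeros of $\beta$, counted with multiplicity. Together with~\eqref{eq:divides}, this shows that they are exactly $\theta_1,\dots,\theta_p$.

\emph{Step 4: Integrality.} The expansions of $g_j$ at infinity have integer coefficients. By Cauchy's formula on a large circle, these converge to the coefficients of $c/Q$, which are therefore integers. Write $Q=c_0Q_0$ with $c_0\in\Z$ and $Q_0$ primitive. Then $Q_0^*(\zeta)H(\zeta)=c/c_0$ for some $H\in\Z[[\zeta]]$, and in particular $c/c_0$ is an integer.

If a prime divides $c/c_0$, it divides $H$, because power series over a field form an integral domain and $Q_0^*$ is primitive. Cancelling such primes one at a time gives $Q_0^*H_0=\pm1$ with $H_0\in\Z[[\zeta]]$. So the leading coefficient $Q_0^*(0)$ of $Q_0$ is $\pm1$, and $\pm Q_0$ is the required polynomial.

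\section{Proof of Lemma~\ref{lem:nec}}\label{app:nec}
Let $d_j$ be the characteristic polynomial of the state matrix of $\cC_j$, and let $\chi_j$ be that of its closed loop. Let $P$ be the transfer matrix of the plant. If $S_j$ is the block of $\cT(\cC_j)$ from $v$ to $y$, then the block from $w$ to $y$ is $S_jP$, and
\begin{equation}\label{eq:detS}
\det S_j(z)=\det(zI-A)\,d_j(z)/\chi_j(z).
\end{equation}

Choose $L_o$ such that $\chi_o(z):=\det(zI-A-L_oC)$ is Schur stable. The associated left coprime factorization $P=V^{-1}U$ satisfies $\det V=\det(zI-A)/\chi_o$ and $VW_1+UW_2=I$ for some proper stable $W_1,W_2$~\cite[Ch.~5]{zhou}. Thus $S_jV^{-1}=S_jW_1+S_jPW_2$ converges in $\Hinf$. Taking determinants,
\begin{equation}\label{eq:mj}
\frac{d_j\chi_o}{\chi_j}\to\frac{\chi_c\chi_o}{\chi}=:\psi
\end{equation}
uniformly on $\{|z|\geq1\}\cup\{\infty\}$, where $\chi$ is the nominal closed-loop polynomial and $\psi(\infty)=1$. This has three consequences:
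\begin{enumerate}
\item[(a)] All roots of $d_j$ in $|z|\geq1$ lie within $o(1)$ of the roots of $\chi_c$ in $|z|\geq1$.
\item[(b)] Each outer root of $\chi_c$ is approached by exactly as many roots of $d_j$ as its multiplicity.
\item[(c)] $M(d_j)\to M(\chi_c)$.
\end{enumerate}
Claim (a) follows from uniform convergence, and (b) from Hurwitz's theorem. For (c), note that monic Schur polynomials have Mahler measure one. So~\eqref{eq:jensen} and~\eqref{eq:mj} give $\limsup_j\log M(d_j)\leq\mean\log(|\psi|+\eta)$ for every $\eta>0$. The right side tends to $\log M(\chi_c)$ as $\eta\to0$, and (b) gives the opposite inequality.

Write $d_j=e_jd_j'$, where $e_j$ is the monic greatest common divisor of $d_j$ and $d_j^*$. Both factors have integer coefficients. No pair $\theta,1/\theta$ consists of roots of $d_j'$, so $d_j'$ is coprime to $(d_j')^*$. The roots of $e_j$ are invariant under inversion. By (a), they lie within some $\eta_j\to0$ of the finite set
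\[
\Sigma:=\{\lambda,1/\lambda:\chi_c(\lambda)=0,\ |\lambda|\geq1\}.
\]
If $\Sigma$ is empty, then $e_j=1$ for large $j$. Otherwise, suppose that an irreducible factor of $e_j$ has degree $n\geq2|\Sigma|$. At least $n^2/|\Sigma|-n\geq n^2/(2|\Sigma|)$ ordered pairs of its distinct roots are within $2\eta_j$ of each other. Its discriminant then has modulus at most $(2\eta_j)^{n^2/(2|\Sigma|)}c^{n^2}$ for a constant $c$. For large $j$ this is below one, which is impossible for a nonzero integer. So the irreducible factors of $e_j$ have bounded degrees and bounded roots, and they belong to a finite list.

Discard the factors of $e_j$ that have no outer root. By (c), the remaining ones have bounded multiplicities. Along a subsequence, their product is a fixed monic integer polynomial $e$. By (a), its roots on the circle are roots of $\chi_c$. By (a) and (b), its outer roots are among those of $\chi_c$, counted with multiplicity.

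Let $\theta_1,\dots,\theta_p$ be the outer roots of $\chi_c$ that remain after those of $e$ are removed. By (b) and (c), the polynomials $d_j'$ satisfy the hypotheses of Theorem~\ref{thm:closure}. That theorem gives a monic integer polynomial $d'$ with these outer roots and no root on the circle; if $p=0$, take $d'=1$. Then $d=ed'$ satisfies (iii).

\section{Proof of Lemma~\ref{lem:suff}}\label{app:suff}
Write $d=d_+d_-$ with real monic factors whose roots lie in $|z|\geq1$ and $|z|<1$, respectively. We modify the controller in finitely many steps. Each step keeps it stabilizing and changes $\cT$ by an arbitrarily small amount in $\|\cdot\|_\pk$. Sufficiently small changes of the controller matrices always have these two properties.

\emph{Step 1: Multiplicities on the circle.} Let $\lambda$ be an eigenvalue of $A_c$ with $|\lambda|=1$, and let $\ell$ be a left eigenvector, chosen real if $\lambda$ is real. Then $\ell$ maps $\R^{n_c}$ onto $\R$ if $\lambda$ is real, and onto $\mathbb C$ otherwise. Let $\ell^\dagger$ be a real-linear right inverse. For small $t>0$, add a real or complex state $\xi$, keep the output equation, and set
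\begin{align*}
\xi[k+1]&=\lambda\xi[k]+t\ell B_cy[k],\\
x_c[k+1]&=A_cx_c[k]+B_cy[k]+\ell^\dagger(\lambda\xi[k]).
\end{align*}
The new state matrix is block triangular. It has one more eigenvalue at $\lambda$, and one more at $\bar\lambda$ if $\lambda$ is not real. The variable $\xi':=\xi-t\ell x_c$ obeys
\[
\xi'[k+1]=(1-t)\lambda\xi'[k]-t^2\lambda\ell x_c[k].
\]
So $\xi$ is obtained from $\ell x_c$ by a stable filter with peak-to-peak gain at most $2t$. The new loop is the old loop in feedback with this filter, and the small-gain theorem gives the two required properties. By (iii), finitely many repetitions make the characteristic polynomial equal to $d_+$ times a polynomial with no outer root.

\emph{Step 2: The stable part.} In a real Schur form, slightly shrink the diagonal blocks of those eigenvalues on the circle that are in excess of $d_+$. The controller is now a parallel connection of a stable system and a system whose state matrix $A_+$ has characteristic polynomial $d_+$. In the real Jordan form of $A_+$, link the blocks that share an eigenvalue by small superdiagonal entries, or by small multiples of $I_2$ for complex pairs. This makes $A_+$ cyclic without changing its characteristic polynomial.

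Replace the stable system by a long FIR truncation, realized with a shift matrix. The change has arbitrarily small peak-to-peak gain, and the realization remains stabilizable and detectable. So the small-gain theorem applies again.

\emph{Step 3: Integer matrices.} Append an unconnected block whose state matrix is the companion matrix of $d_-$. Its direct sum with $A_+$ is cyclic, because the two spectra are disjoint, and has characteristic polynomial $d$. It is therefore similar to the companion matrix of $d$. After this change of coordinates, the whole state matrix is an integer matrix $\tilde A$. Approximate the other three matrices by $2^{-m}\tilde B$, $2^{-m}\tilde C$, and $4^{-m}\tilde D$, with $m$ large and $\tilde B,\tilde C,\tilde D$ integer. We obtain a stabilizing controller $\cC'$ with $\|\cT(\cC')-\cT(\cC)\|_\pk\leq\varepsilon/2$.

Put $\sigma=4^{-m}\delta$. Without reduction modulo $N$, the recursion~\eqref{eq:impl} is $\cC'$ with additional measurement noise of size at most $\delta/2$. For small $\delta\leq\varepsilon$, its closed-loop error is at most $\varepsilon$, and $|u|\leq\bar u$ for some $\bar u$ and all $\|(w,v)\|_\infty\leq1$. Reduction modulo $N$ commutes with the recursion. It therefore does not change $u$ if $N>2\bar u/\sigma$.

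\section{Proof of Theorem~\ref{thm:fast}}\label{app:fast}
Let $(A_0,B_0,C_0)$ be the continuous-time plant. Constants depend only on it. For $|z-1|\geq c_3h$ with $c_3$ large, the transfer function of $\cP_h$ is
\[
P_h(z)=\sum_{i\geq0}\frac{C_0(e^{A_0h}-I)^i\int_0^he^{A_0t}B_0\,dt}{(z-1)^{i+1}}.
\]
The $i$-th numerator has modulus at most $(ch)^{i+1}$. For $i<\nu$, it is also $O(h^\nu)$, because $C_0A_0^lB_0=0$ for $l<\nu-1$. Hence, for $|z-1|\geq c_3h$,
\begin{equation}\label{eq:Ph}
|P_h(z)|\leq c'h^\nu\big(|z-1|^{-1}+|z-1|^{-\nu}\big).
\end{equation}

\emph{Part 1.} Let $R$ and $S$ be the closed-loop transfer functions from $v$ to $u$ and to $y$, so that $S=1+P_hR$. Let $\phi$ be the minimal polynomial of an eigenvalue of the controller in $|z|>1$. It divides the characteristic polynomial of the controller.

Suppose first that $\phi$ is reciprocal. Since $\phi(1)$ is a nonzero integer, some root $\theta$ has $|\theta-1|\geq1$. If $|\theta|<1$, replace it by $1/\theta$, which is still farther from $1$. By~\eqref{eq:detS}, $S(\theta)=0$, so $|P_h(\theta)R(\theta)|=1$. By~\eqref{eq:Ph} and the maximum principle, $\|R\|_{\Hinf}\geq h^{-\nu}/(2c')$.

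Suppose now that $\phi$ is not reciprocal. By~\eqref{eq:jensen}, \eqref{eq:detS}, and Proposition~\ref{prop:smyth},
\begin{equation}\label{eq:bode}
\mean\log|S|\geq\log\theta_0>0.
\end{equation}
Assume that $\|R\|_{\Hinf}\leq\kappa h^{-\nu}$ with $\kappa\leq1$. Written over its monic denominator, $P_h$ has a bounded numerator. So, on the circle,
\[
\log|S|\leq O(\log(1/h))+\sum_i\max\{0,-\log|z-p_i|\},
\]
where $p_i$ are the eigenvalues of $e^{A_0h}$. The arc $|z-1|<c_3h$ therefore contributes at most $O(h\log(1/h))$ to the mean in~\eqref{eq:bode}. By~\eqref{eq:Ph}, the rest contributes at most $\mean\log(1+c''\kappa|z-1|^{-\nu})$, which tends to zero with $\kappa$ by dominated convergence. For small $h$ and $\kappa$, this contradicts~\eqref{eq:bode}.

Finally, suppose that a stabilizing controller has no eigenvalue in $|z|>1$. Slightly shrinking its state matrix gives a stable stabilizing controller. This proves the second sentence of part~1.

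\emph{Part 2.} Take a strictly proper continuous-time stabilizing controller $(A_1,B_1,C_1)$. Round $(I+hA_1,hB_1,C_1)$ to fixed-point numbers with error $O(h^2)$. Between resets, the closed-loop matrix is $I+hA_{\mathrm{cl}}+O(h^2)$ with $A_{\mathrm{cl}}$ Hurwitz. For small $h$, it contracts a fixed quadratic Lyapunov norm by a factor $e^{-\alpha h}$ with $\alpha>0$. A reset expands this norm by at most a constant $c_4$.

Choose $\tau$ with $c_4e^{-\alpha\tau}\leq1/2$, and put $T=\lceil\tau/h\rceil$. The transition matrix over any $k$ steps is then $O(e^{-\alpha'hk})$ for a constant $\alpha'>0$. The noise enters the state through a matrix of size $O(h)$. So the response of $u$ to an impulse in $v$ is $O(he^{-\alpha'hk})$ at lag $k$. The sum of these bounds over $k$ is bounded independently of $h$, and Young's inequality bounds the noise gain.

\end{document}
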